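# SGD FOLLOWS THE FOURTH-ROOT LAW AT THE SADDLES OF DEEP LINEAR NETWORKS FOR NEARLY $\eta^{-2L}$ STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near a low-rank saddle of a deep linear network, stochastic gradient descent (SGD) with learning rate $\eta$ slowly moves scale between the layers. A recent theorem describes this motion by a flow, for $O(\eta^{-2})$ steps and only until SGD leaves a neighborhood of the decoupled saddles. We remove the exit time and extend the horizon to its optimal order, up to logarithms. If the unused weights start small enough, which for depth $L\ge3$ means polynomially small in $\eta$, then with high probability SGD stays near the saddles and follows an explicit flow. The learned modes may be coupled, and the data need not be Gaussian or aligned with the teacher. For Gaussian inputs, noiseless labels and balanced earlier layers, the approximation holds for $\eta^{-2L}/\mathrm{polylog}(1/\eta)$ steps, and no such result can hold for $C\eta^{-2L}$ steps with $C$ large. Over this horizon the output-layer singular values of SGD grow as $(\eta^2n)^{1/4}$ in the step $n$, and the output layer aligns with the learned modes from any initial coupling.

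## 1 INTRODUCTION

How long does gradient noise keep reshaping a network whose function has stopped changing? Anonymous (2026) studies this question on the plateaus of a deep linear network that has learned $q$ modes of a teacher. That paper derives a flow in the slow time $\tau=\eta^2n$. Without label noise, the flow makes the output-layer singular values grow as $\tau^{1/4}$ and those of balanced earlier layers decay as $\tau^{-1/[4(L-1)]}$.

Its main theorem, Proposition 4.1, compares SGD with the flow for $\tau\le T$, up to the first exit from a neighborhood of the decoupled saddles. Three questions remain. The exit time is not bounded below, so the comparison might end before any drift is visible. The modes are assumed to remain decoupled. Finally, $T$ is fixed and the constant depends on it, whereas the power laws concern $\tau\to\infty$, where the weights and the curvature diverge.

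We address all three.

- **SGD stays near the saddles** (Section 3). We extend the flow to coupled modes and general sub-Gaussian data. All weights of SGD follow it, with no exit time, with or without label noise (Theorem 1).
- **The fourth-root law needs no decoupling** (Section 4). For Gaussian inputs, noiseless labels and balanced earlier layers, the flow satisfies $W_LW_L^\top=(2\tau K)^{1/2}+O(1)$ for an explicit diagonal $K$ (Proposition 2).
- **SGD obeys the law for nearly $\eta^{-2L}$ steps** (Section 4). Up to logarithms and a decaying initial error, the relative error is at most the square root of the learning rate times the sharpness (Theorem 3). The exponent $2L$ is optimal (Proposition 4).

## 2 RELATED WORK

**Noise-induced rescaling.** Kunin et al. (2021) and Ziyin et al. (2024) show that SGD breaks the conservation laws of gradient flow, and Xu et al. (2026) compute the sharpness at the resulting noise equilibria. The drift at saddles, its power laws in the decoupled case, and the use of the exact imbalance identity there come from Anonymous (2026). The closest other work is Pashakhanloo & Zavatone-Veth (2026), on two-layer undercomplete autoencoders. They derive the growth of the decoder by separating time scales and solve the commuting case. They also predict, and observe in simulations, that the growth ends at a stability boundary. Our result covers every depth and bounds the error of discrete SGD up to a logarithmic factor from that scale.

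**Slow limits of SGD.** Near a manifold of local minimizers, SGD has a limit on fixed intervals of slow time (Katzenberger, 1991; Li et al., 2022; see also Blanc et al., 2020). For networks without unused neurons, the qualitative content of Theorem 1 belongs to this theory. It does not directly cover saddles, or trajectories that leave every compact set while their relaxation rates separate. We use the classical method of perturbed test functions (Kushner, 1984), with correctors that stay bounded under this separation.

**Collapse and online PCA.** Chen et al. (2023) and Varre et al. (2024) show that gradient noise can suppress neurons and lower rank. A damping effect of this kind controls the unused neurons in our proof. When the earlier layers are much faster than the output layer, the latter moves like the unconstrained Krasulina update of Amid & Warmuth (2019).

## 3 SGD STAYS NEAR THE SADDLES AND FOLLOWS A FLOW

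**Setup.** The network is $M=W_L\cdots W_1$ with $L\ge2$. The labels are $y=Ax+\nu$, where $x$ and $\nu$ are independent, centered and sub-Gaussian, and $\Sigma=\mathbb E xx^\top\succ0$. Each SGD step is $W\mapsto W-\eta g$, where $g$ is the gradient of $\frac12\|Mx-y\|^2$ at a fresh sample. Norms are Euclidean or Frobenius. The imbalances are $C_\ell=W_\ell W_\ell^\top-W_{\ell+1}^\top W_{\ell+1}$.

Choose orthonormal output coordinates such that $A\Sigma A^\top=\operatorname{diag}(\omega_1\ge\omega_2\ge\cdots)$ and the first $p$ coordinates span the range of $\mathbb E yy^\top$. Fix $1\le q<\operatorname{rank}A$ with $\omega_q>\omega_{q+1}$, and let all hidden widths be at least $q$. The subscripts $\parallel$ and $\perp$ select the output coordinates $1,\dots,q$ and $q+1,\dots,p$. Let $A_q$ be $A$ with all rows after the $q$th set to zero.

**The saddle manifold.** The *core* consists of the inputs, the first $q$ neurons of each hidden layer and the first $p$ outputs. All other neurons, and all weights attached to them, are *idle*. SGD commutes with rotations of the hidden layers, so any $q$-dimensional hidden subspaces can serve as the core. Let
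$$\mathcal M=\{W:\ \text{the idle weights vanish and }M=A_q\}.$$
This manifold consists of critical points, which are saddles when all hidden widths exceed $q$. The core matrices need not be diagonal.

**A flow on $\mathcal M$.** At $W\in\mathcal M$, the Hessian $\mathcal H$ of the population loss in the core weights is positive definite on the normal space, and $g$ lies in that space (Appendix A.2). Let $N$ be a centered random vector in the normal space whose covariance $V$ solves $\mathcal HV+V\mathcal H=\mathbb E gg^\top$. Define $\dot W$ as the unique tangent vector with
$$\dot W_\ell W_\ell^\top-W_{\ell+1}^\top\dot W_{\ell+1}=\mathbb E\big[(\mathcal HN)_\ell N_\ell^\top-N_{\ell+1}^\top(\mathcal HN)_{\ell+1}\big],\qquad 1\le\ell<L.\tag{1}$$
Adding the transpose and using the equation for $V$ gives
$$\dot C_\ell=\mathbb E\big[g_\ell g_\ell^\top-g_{\ell+1}^\top g_{\ell+1}\big].\tag{2}$$

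In the aligned Gaussian setting of Anonymous (2026), (1) commutes with flipping the sign of one learned mode in the input, hidden and output spaces. The fixed points of these flips are the decoupled networks, so the flow preserves them. On that set, (2) is the flow of that paper. The antisymmetric part of (1) supplies the equations that are missing when the modes are coupled.

**SGD follows the flow.** Let $\bar W(\tau)$ solve (1) from $W^*\in\mathcal M$. Let $d$ be the distance from the core of the initial point $W^{(0)}$ to $W^*$, and let $\alpha$ be the norm of its idle weights. We require
$$\alpha\le\eta^{C}\quad(L\ge3),\qquad\qquad \alpha\le\eta^Ce^{-CT/\eta}\quad(L=2).\tag{3}$$
The stronger condition at depth two reflects the negative curvature of its saddles. Constants may depend on the architecture, the data distribution and $W^*$.

**Theorem 1.** *Suppose that $\bar W$ exists on $[0,T]$, with $T\ge1$. There are $C,c>0$, depending also on $T$, such that if $\eta,d\le c$ and (3) holds, then with probability at least $1-\eta$,*
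$$\max_{n\le T/\eta^2}\|W^{(n)}-\bar W(\eta^2n)\|\le Cd+\sqrt\eta\,\log^C(1/\eta).$$

In particular, take a decoupled $W^*$ in the setting of Anonymous (2026), where the flow exists for all time. For a neighborhood of the trajectory whose width is a large multiple of this bound, the exit time in Proposition 4.1 of that paper exceeds $T/\eta^2$ with probability at least $1-\eta$.

## 4 THE FOURTH-ROOT LAW HOLDS FOR NEARLY $\eta^{-2L}$ STEPS

In this section $x$ is Gaussian with any covariance $\Sigma\succ0$, and $\nu=0$. We call a point of $\mathcal M$ *balanced* if $C_1=\dots=C_{L-2}=0$, and we assume that $W^*$ is balanced. This is the regime in which Anonymous (2026) derives the decay of the earlier layers. It places no condition on $C_{L-1}$ or on the coupling between modes, and it is vacuous for $L=2$. Set
$$K=\Big(\sum_{j>q}\omega_j\Big)\operatorname{diag}(\omega_1,\dots,\omega_q).$$
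Write $\beta_{\ell i}$ and $\bar\beta_{\ell i}$ for the $i$th largest singular values of $W_\ell$ and $\bar W_\ell$.

**The flow forgets the coupling.**

**Proposition 2.** *The flow exists for all $\tau\ge0$ and stays balanced. As $\tau\to\infty$,*
$$\bar W_L\bar W_L^\top=\begin{pmatrix}(2\tau K)^{1/2}&0\\0&0\end{pmatrix}+O(1),\qquad \bar\beta_{\ell i}\sim\big(\zeta_i\,\tau^{-1/4}\big)^{1/(L-1)}\quad(\ell<L,\ i\le q),$$
*where $\zeta_i$ is the $i$th singular value of $(2K)^{-1/4}A_\parallel$.*

Thus $\bar\beta_{Li}\sim(2\tau\omega_i\sum_{j>q}\omega_j)^{1/4}$, while the off-diagonal entries of $\bar W_L\bar W_L^\top$ stay bounded.

**SGD follows the flow as it sharpens.** At step $n$, with $\tau=\eta^2n$, define
$$\varepsilon_n=\eta(1+\tau)^{1/(2L-2)},$$
$$\mathrm{Err}_n=\|M-A_q\|+\frac{\|W_LW_L^\top-\bar W_L\bar W_L^\top\|}{\sqrt{1+\tau}}+\max_{\ell\le L,\,i\le q}\Big|\frac{\beta_{\ell i}}{\bar\beta_{\ell i}}-1\Big|.$$
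Up to constant factors, $\varepsilon_n$ is $\eta$ times the largest eigenvalue of $\mathcal H$ along the flow.

**Theorem 3.** *Fix $\Lambda>0$. There are $C,c>0$ with the following property. Let $T=(\eta\log^{3C}(1/\eta))^{-(2L-2)}$. Suppose that $\eta,d\le c$, that (3) holds, and that $\|C_\ell(W^{(0)})\|\le\Lambda\eta$ for $\ell\le L-2$. Then with probability at least $1-\eta$,*
$$\mathrm{Err}_n\le\frac{Cd}{\sqrt{1+\eta^2n}}+\sqrt{\varepsilon_n}\,\log^C(1/\eta)\qquad\text{for all }n\le\frac T{\eta^2}=\frac{\eta^{-2L}}{\log^{6C(L-1)}(1/\eta)}.$$

The second term tends to zero uniformly over this horizon. Hence both power laws hold for SGD itself, with the constants of Proposition 2, whenever $\eta^{-2}\ll n\le T/\eta^2$.

**The horizon is optimal.**

**Proposition 4.** *There are $C,c>0$ such that, from any initialization with zero idle weights,*
$$\mathbb P\big(\mathrm{Err}_n\le c\ \text{ for all }n\le C\eta^{-2L}\big)\to0\qquad(\eta\to0).$$

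Appendix A develops the averaging estimates. Appendix B proves Proposition 2, Appendix C controls the idle weights, Appendix D proves the two theorems, and Appendix E proves Proposition 4.

## 5 DISCUSSION

**Why the approximation lasts.** As the earlier layers shrink, their effective learning rate grows, while that of the output layer decays. Without label noise, the earlier layers can cancel their own sample gradients exactly for any fixed output layer. Their only noise comes from following the slow output layer. Their imbalances therefore stay negligible until their effective learning rate is nearly of order one.

**Limitations.** We assume a spectral gap and sub-Gaussian label noise. The stopped estimate of Anonymous (2026) needs no gap and only four moments of the noise. We have not optimized the logarithms or the exponent in (3). Our results concern one plateau, and we do not prove that training from a random initialization arrives at our initial conditions.

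**Future work.** The long-horizon behavior with label noise or with unbalanced earlier layers is not covered here. Neither is the motion after the approximation fails.

## REFERENCES

E. Amid and M. K. Warmuth. An implicit form of Krasulina's k-PCA update without the orthonormality constraint. arXiv:1909.04803, 2019.

Anonymous. SGD-induced parameter drift in the saddle-to-saddle dynamics of deep linear networks. Submitted to ICLR 2027, 2026.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.

G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 19, 1991.

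D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. L. K. Yamins, and H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.

H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

F. Pashakhanloo and J. A. Zavatone-Veth. Broken scale symmetries in undercomplete linear autoencoders. arXiv:2610.03640, 2026.

A. Varre, M. Sagitova, and N. Flammarion. SGD vs GD: Rank deficiency in linear networks. *NeurIPS*, 2024.

Y. Xu, P. Beneventano, I. Chuang, and L. Ziyin. Does SGD seek flatness or sharpness? An exactly solvable model. arXiv:2602.05065, 2026.

L. Ziyin, M. Wang, H. Li, and L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. *NeurIPS*, 2024.

## A AVERAGING WITH TWO LEARNING RATES

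### A.1 Notation and assumptions

We treat Theorem 1 (*Case I*) and Theorem 3 (*Case II*) together. Let $\tau_n=\eta^2n$ and $n_*=\lfloor T/\eta^2\rfloor$. Put $b=1$ in Case I and $b=(1+\tau_n)^{-1/(4L-4)}$ in Case II. Write the core weights as
$$W_\ell=b\,w_\ell\quad(\ell<L),\qquad W_L=b^{1-L}w_L,$$
and define $\bar w$ from $\bar W$ in the same way. Set
$$\varepsilon=\eta b^{-2},\qquad\gamma=\eta b^{2L-2},\qquad\rho=\gamma/\varepsilon=b^{2L}\in(0,1].$$
With zero idle weights, one step adds to $w$ the increment
$$\delta_\ell=-\varepsilon g_\ell(w)\quad(\ell<L),\qquad\delta_L=-\gamma g_L(w).$$
The change of $b$ then multiplies each layer by $1+O(\gamma^2)$. In Case II, $1+\tau_{n+1}=(1+\tau_n)(1+\gamma_n^2)$. In both cases, up to step $n_*$,
$$\eta^L\le\gamma\le\eta\le\varepsilon,\qquad\textstyle\sum_n\gamma_n^2=O(\log(1/\eta)).$$

We write $\Delta$ for a one-step increment, and $\mathbb E$ of such an increment is conditional on the past. The notation $\tilde O$ hides fixed powers of $\log(1/\eta)$. These powers do not depend on the constant $C$ of the theorems, which is chosen last. Thus $\tilde O(\sqrt\varepsilon)=o(1)$ uniformly for $n\le n_*$. Within the proofs, $C$ and $c$ are generic constants.

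**Truncation.** Replace a sample by zero if $\|x\|^2+\|\nu\|^2>\Xi:=C\log(1/\eta)$. By sub-Gaussianity, for a large constant, the probability of any replacement before $n_*$ is $O(\eta^2)$. Moments of order at most four change by $O(\eta^{10L})$.

**Idle weights.** Let $P_k=W_k\cdots W_1$, $S_k=W_L\cdots W_{k+1}$ and $e=Mx-y$, all computed in the core. For an idle neuron, let $r$ be its weights from the core and $a$ its weights to the core. Expanding in the idle weights, the sample loss equals the core loss plus
$$\sum_{\ell<L}\ \sum_{\text{idle neurons of layer }\ell}a^\top S_{\ell+1}^\top e\,(P_{\ell-1}x)^\top r\ +\ \frac12\sum_{\text{idle outputs}}(r^\top P_{L-1}x)^2\tag{A.1}$$
plus terms of degree at least three. For bounded $w$, all coefficients are at most a power of $1/\eta$ that depends only on $L$.

**Stopping.** Let $R_0$ be one more than the supremum of $\|\bar w\|$ over the time interval. In Case II this is bounded independently of $T$, by the deterministic argument in B.1. Fix a small $c_0$ and a large $k_0=k_0(L)$. Let $\vartheta$ be the first step at which one of
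$$\|w\|\le R_0,\qquad\operatorname{dist}(w,\mathcal M)\le c_0,\qquad\varepsilon\|U\|\le\gamma,\qquad\|W^{\rm idle}\|\le\eta^{k_0}\tag{A.2}$$
fails, where $U$ is defined in A.2. We estimate increments for $n<\vartheta\wedge n_*$, and show in Appendix D that $\vartheta>n_*$.

Before $\vartheta$, (A.1) shows that the idle weights perturb the step of $w$ by $O(\eta^{10L})$. This error and the truncation error are smaller than every remainder kept below, and we absorb them there.

"With high probability" means with probability $1-O(\eta^2)$. Once a bound is proved with high probability, we also stop at its first failure, so that later martingale estimates can use it pathwise.

### A.2 Coordinates near $\mathcal M$

Near a bounded part of $\mathcal M$, the matrices $w_2,\dots,w_{L-1}$ and $B=(w_L)_\parallel$ have bounded inverses. With $^+$ denoting the pseudoinverse, define $\xi=(U,Z)$ by
$$w_L=E_ZB,\qquad E_Z=\begin{pmatrix}I\\Z\end{pmatrix},\qquad U=Bw_{L-1}\cdots w_1-E_Z^+A.$$
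Then $(w_2,\dots,w_{L-1},B,\xi)$ are smooth coordinates, $\mathcal M=\{\xi=0\}$, and $\|\xi\|\asymp\operatorname{dist}(w,\mathcal M)$. The variable $\xi$ is a smooth function of $M$, so it is unaffected by changes of $b$.

With $\Pi_Z=E_ZE_Z^+$, we have the orthogonal decomposition $M-A=E_ZU-(I-\Pi_Z)A$. The excess population loss is therefore $\mathcal L=\mathcal L_U+\mathcal L_Z$, where
$$\mathcal L_U=\tfrac12\|E_ZU\Sigma^{1/2}\|^2,\qquad\mathcal L_Z=\tfrac12\sum_{i\le q<j}(\omega_i-\omega_j)Z_{ji}^2+O(\|Z\|^4),$$
and $\mathcal L_Z$ depends only on $Z$. The Hessian $H_0$ of $\mathcal L$ at $\xi=0$ is block diagonal and positive definite.

If $\nu=0$, then $w_L^\top e=B^\top(I+Z^\top Z)Ux$, so
$$\|\delta_\ell\|\le C\varepsilon\|U\|\|x\|^2\qquad(\ell<L).\tag{A.3}$$
By (A.2), $\|\delta\|\le C\gamma\Xi$ in both cases.

**A linear constraint on the step.** Define a map $\Omega$, bilinear in $(w,\delta)$, by
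$$\Omega_\ell(w)\delta=\delta_\ell w_\ell^\top-w_{\ell+1}^\top\delta_{\ell+1}\quad(\ell\le L-2),\qquad\Omega_{L-1}(w)\delta=\rho\,\delta_{L-1}w_{L-1}^\top-w_L^\top\delta_L.$$
Since $g_\ell w_\ell^\top=w_{\ell+1}^\top g_{\ell+1}$, every step satisfies $\Omega(w)\delta=0$.

The kernel of $d\xi$ consists of the vectors $t_\ell=X_\ell w_\ell-w_\ell X_{\ell-1}$, with $X_0=X_L=0$ and $X_1,\dots,X_{L-1}\in\mathbb R^{q\times q}$. The map $X\mapsto t$ is injective. We claim that $\Omega(w)$ is invertible on this kernel for all $\rho\in[0,1]$. The dimensions agree, so suppose that $\Omega(w)t=0$.

- If $\rho>0$, then $t=0$, because
$$0=\rho\sum_{\ell\le L-2}\langle X_\ell,\Omega_\ell t\rangle+\langle X_{L-1},\Omega_{L-1}t\rangle=\rho\sum_{\ell<L}\|t_\ell\|^2+\|t_L\|^2.$$
- If $\rho=0$, the last equation reads $w_L^\top w_LX_{L-1}=0$. Hence $X_{L-1}=0$, and $\|t\|^2=\sum_{\ell\le L-2}\langle X_\ell,\Omega_\ell t\rangle=0$.

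The case $\rho=1$ shows that (1) is well defined. By the implicit function theorem, there is a decomposition
$$w=\tilde w+N,\qquad\tilde w\in\mathcal M,\qquad\Omega(\tilde w)N=0,\qquad\|N\|\asymp\|\xi\|,$$
which is smooth in $(w,\rho)$ up to and including $\rho=0$. In the unscaled weights it is the orthogonal projection onto $\mathcal M$, so it commutes with changes of $b$.

Let $\Psi(w,\rho)$ be the inverse of $d\xi(w)$ on $\ker\Omega(w)$, and let $\sigma=d\xi(w)\delta$. Then
$$\delta=\Psi(w,\rho)\sigma,\qquad N=\Psi(\tilde w,\rho)\xi+O(\|\xi\|^2).\tag{A.4}$$

### A.3 Size of the fluctuations

**Lemma A.1.** *Let $V_n\ge0$ be adapted. Let $\theta_n\in(0,1]$, $s_n,v_n>0$ and $t\ge1$ be deterministic, with $V_0\le v_0$ and $ts_n^2/\theta_n\le v_n\le(1+\theta_n/2)v_{n+1}$. Suppose that before a stopping time,*
$$\mathbb E\Delta V\le-\theta V+s^2,\qquad|\Delta V|\le s\sqrt V+s^2.$$
*Then, with probability at least $1-n_*e^{-t/121}$, we have $V_n\le6v_n$ for all $n\le n_*$ up to and including that time.*

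*Proof.* Put $X=V/v$, and stop also when $X>6$. Before stopping, $X_{n+1}\le(1-\theta_n/2)X_n+2\theta_n+D_n$, where $D_n$ is a martingale difference with $|D_n|\le11\sqrt{\theta_n/t}$. Set $D_n=0$ afterwards. The weights $\pi_k=\prod_{k<j<n}(1-\theta_j/2)$ satisfy $\sum_k\pi_k\theta_k\le2$, and iterating gives $X_n\le4+\sum_{k<n}\pi_kD_k$. By Azuma's inequality the sum exceeds $2$ with probability at most $e^{-t/121}$. Take a union bound over $n$. ∎

Since $\varepsilon\ge\gamma$ and $\|\nabla\mathcal L\|^2\asymp\mathcal L\asymp\|\xi\|^2$, Taylor's formula shows that the lemma applies to $\mathcal L$ with $\theta=c\gamma$, $s=C\gamma\Xi$, $t=C\Xi$ and
$$v_n=Cd^2\prod_{k<n}(1+\theta_k/2)^{-1}+C\gamma_n\Xi^3.\tag{A.5}$$
Let $n_0=\lceil C\eta^{-1}\log(1/\eta)\rceil$. With high probability, $\|\xi\|=\tilde O(\sqrt\gamma)$ for $n\ge n_0$.

For $n\le n_0$, we have $b=1+\tilde O(\eta)$ and $\|\mathbb E\delta\|\le C\eta\|\xi\|$. Summing these means with (A.5), and applying Azuma's inequality to the centered steps, gives with high probability
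$$\|w_n-W^*\|\le Cd+\tilde O(\sqrt\eta)\qquad(n\le n_0).\tag{A.6}$$

From now on let $n\ge n_0$. In the earlier layers, $\mathcal L_U$ and $\mathcal L$ have the same gradient, whose norm is at least $c\|U\|$. Hence
$$\mathbb E\Delta\mathcal L_U\le-c\varepsilon\|U\|^2+C\gamma\|U\|\|\xi\|+C\gamma^2\Xi^2\le-c'\varepsilon\mathcal L_U+\tilde O(\gamma^2).$$
Also $|\Delta\mathcal L_U|\le C\|U\|\|\delta\|+C\|\delta\|^2$. Apply Lemma A.1 from step $n_0$, where $\gamma\asymp\varepsilon$, with $\theta=c'\varepsilon$, $s=\tilde O(\gamma)$ and $v=\tilde O(\gamma^2/\varepsilon)$. With high probability,
$$\|\xi\|=\tilde O(\sqrt\gamma),\quad\varepsilon\|U\|=\tilde O(\gamma\sqrt\varepsilon),\quad\|\mathbb E\delta\|=\tilde O(\gamma\sqrt\varepsilon),\quad\|\mathbb E\delta_L\|=\tilde O(\gamma^{3/2}).\tag{A.7}$$

Split $d\xi\,d\xi^\top=\Gamma_h+\Gamma_o$ into the contributions of the earlier layers and of the output layer. Only the $UU$ block of $\Gamma_h$ is nonzero. That block and the $ZZ$ block of $\Gamma_o$ are positive definite. At the point $\tilde w$, define
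$$\Theta=(\varepsilon\Gamma_h+\gamma\Gamma_o)H_0,\qquad S=\mathbb E[(d\xi\,g)(d\xi\,g)^\top].$$
The eigenvalues of $\Theta$ are positive, and the largest is of order $\varepsilon$. We have
$$\mathbb E\sigma=-\Theta\xi+\tilde O(\gamma^{3/2}\sqrt\varepsilon),\qquad\mathbb E\sigma\sigma^\top=\gamma^2S+\tilde O(\gamma^2\sqrt\varepsilon).\tag{A.8}$$
For the first estimate, $\nabla_U\mathcal L=(I+Z^\top Z)U\Sigma$, so the linearization error is $O(\varepsilon\|U\|\|\xi\|+\gamma\|\xi\|^2)$. The second follows from $\delta=-\gamma g(\tilde w)+\tilde O(\gamma\sqrt\varepsilon)$, which in Case II uses (A.3).

### A.4 Correctors and the slow drift

Call an increment $X$ *negligible* if
$$\|X\|=\tilde O(\gamma^{3/2})\qquad\text{and}\qquad\|\mathbb EX\|=\tilde O(\gamma^2\sqrt\varepsilon).$$
Write $\simeq$ for equality up to a negligible term. Every term of size $\tilde O(\gamma^{5/2})$ is negligible. By (A.7), so is the image of $\delta$ under a linear map of norm $\tilde O(\gamma)$ that is determined by the current state. Since $\varepsilon_n$ is nondecreasing and $\sum\gamma_n^3=\tilde O(\eta)$, Azuma's inequality gives, with high probability,
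$$\sum_{n_0\le k<n}X_k=\tilde O(\sqrt{\varepsilon_n})\quad\text{for all }n\tag{A.9}$$
for any negligible sequence.

**Lemma A.2.** *Let $Q(\tilde w,\rho)$ be a matrix that is smooth on $\mathcal M\times[0,1]$. There is a symmetric $Y(\tilde w,\rho)$, smooth on the same set, such that*
$$\xi^\top Q\sigma+\Delta(\xi^\top Y\xi)\simeq\gamma^2\bar Q,\qquad\bar Q=\operatorname{tr}(YS).$$
*For $\rho>0$, $\gamma^2\bar Q=-\operatorname{tr}(Q\Theta V)$, where $\Theta V+V\Theta^\top=\gamma^2S$.*

*If $Q$ has only a $ZZ$ block at $\rho=0$, then there $\bar Q=-\operatorname{tr}(Q_{ZZ}\mathcal DV)$, where $\mathcal D=(\Gamma_oH_0)_{ZZ}$ and $\mathcal DV+V\mathcal D^\top=S_{ZZ}$.*

*Proof.* We first bound the motion of $\tilde w$. Let $\tilde w+t$ and $N'$ be the two components of $w+\delta$. From $\Omega(\tilde w)N=\Omega(\tilde w+t)N'=\Omega(\tilde w+N)\delta=0$ and bilinearity,
$$\Omega(\tilde w)t-\Omega(t)N'=-\Omega(N)\delta.\tag{A.10}$$
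The chord $t=O(\|\delta\|)$ is within $O(\|t\|^2)$ of the tangent space, on which $\Omega(\tilde w)$ is invertible. Thus $\|t\|\le C\|N\|\|\delta\|=\tilde O(\gamma^{3/2})$.

Since $\Delta\xi=\sigma+\tilde O(\gamma^2)$ and $\Delta\rho=O(\gamma^2)$, any smooth symmetric $Y$ therefore satisfies
$$\Delta(\xi^\top Y\xi)=2\xi^\top Y\sigma+\sigma^\top Y\sigma+\tilde O(\gamma^{5/2}).$$
By (A.8), it suffices to make $(Q+2Y)\Theta$ antisymmetric.

Write $\Theta=\hat\Theta\operatorname{diag}(\varepsilon I,\gamma I)$. The matrix $\hat\Theta$ is affine in $\rho$. At $\rho=0$ it is block upper triangular, with diagonal blocks $(\Gamma_hH_0)_{UU}$ and $\mathcal D$, both of which have positive eigenvalues. With $X=(Q+2Y)\hat\Theta$, antisymmetry means
$$X_{UU}+X_{UU}^\top=0,\qquad\rho X_{UZ}+X_{ZU}^\top=0,\qquad X_{ZZ}+X_{ZZ}^\top=0.$$
This is a square linear system for $Y$. For $\rho>0$, its homogeneous version is $Y\Theta+\Theta^\top Y=0$, which forces $Y=0$. For $\rho=0$, the three homogeneous equations give in turn $Y_{UU}=0$, $Y_{ZU}=0$ and $Y_{ZZ}=0$. By Cramer's rule the solution is smooth on $\mathcal M\times[0,1]$.

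For $\rho>0$, antisymmetry gives $-\operatorname{tr}(Q\Theta V)=2\operatorname{tr}(Y\Theta V)=\gamma^2\operatorname{tr}(YS)$. In the last case of the lemma, a matrix $Y$ with only a $ZZ$ block solves the system, and the same calculation applies with $\mathcal D$. ∎

Let $\Omega_T$ be the restriction of $\Omega(\tilde w)$ to the tangent space. Equation (A.10) gives
$$t-\Omega_T^{-1}\Omega(t)N=-\Omega_T^{-1}\Omega(N)\delta+\tilde O(\gamma^{5/2}).$$
The left side is a linear map $I+O(\|N\|)$, determined by the current state, applied to $t$. Inverting it and using (A.4),
$$t\simeq-\Omega_T^{-1}\,\Omega(\Psi\xi)\,\Psi\sigma,\qquad\Psi=\Psi(\tilde w,\rho).\tag{A.11}$$
This is bilinear in $(\xi,\sigma)$, so Lemma A.2 applies to each coordinate. Let $f(\tilde w,\rho)$ be the resulting average. In Case II, add to it the contribution of the change of $b$, which is $\tilde w_\ell/(4L-4)$ for $\ell<L$ and $-\tilde w_L/4$ for $\ell=L$. Then $f$ is smooth on $\mathcal M\times[0,1]$, and every smooth function $F$ on $\mathcal M$ has a corrector $\xi^\top Y\xi=\tilde O(\gamma)$ with
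$$\Delta\big(F(\tilde w)+\xi^\top Y\xi\big)\simeq\gamma^2\,dF(\tilde w)f(\tilde w,\rho).\tag{A.12}$$

To identify $f$ for $\rho>0$, return to the unscaled weights. There $\Psi$ maps onto the Euclidean normal space. It carries $\Theta$ to $\eta\mathcal H$, and $\gamma^2S$ to $\eta^2\mathbb Egg^\top$. By Lemma A.2, the average of $-\Omega(N)\delta$ becomes $\eta^2$ times the right side of (1). Hence $d\bar w/d\tau=f(\bar w,1)$ in Case I, and in Case II
$$\frac{d\bar w}{ds}=f(\bar w,\rho),\qquad s=\log(1+\tau),\qquad\rho=e^{-sL/(2L-2)}.$$
In both cases, $\Delta\bar w=\gamma^2f(\bar w,\rho)+O(\gamma^4)$.

## B PROOF OF PROPOSITION 2

### B.1 The order of growth

In this subsection $B=(\bar W_L)_\parallel$ is unscaled. On $\mathcal M$, $g_\ell=0$ for $\ell<L$, and $g_L$ has the single nonzero block $-y_\perp y_\parallel^\top B^{-\top}$. Since $y_\perp$ and $y_\parallel$ are independent, (2) gives
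$$\dot C_\ell=0\quad(\ell\le L-2),\qquad-\dot C_{L-1}=B^{-1}KB^{-\top}.$$
So the flow stays balanced. With $P=B^{-1}A_\parallel$, balance implies
$$-C_{L-1}=B^\top B-(PP^\top)^{1/(L-1)}.$$
In the Loewner order, both $PP^\top$ and $-\dot C_{L-1}$ are comparable to $(B^\top B)^{-1}$.

The matrix $-C_{L-1}$ is increasing, and the power $1/(L-1)$ is operator monotone. Hence $B^\top B-c(B^\top B)^{-1/(L-1)}\succeq-CI$. This bounds $B^\top B$ below, and therefore bounds $P$ above.

For a large constant $C'$, the matrix $X=C'I-C_{L-1}$ thus satisfies $X\asymp B^\top B$ and $\dot X\asymp X^{-1}$. Its extreme eigenvalues obey $\lambda\dot\lambda\asymp1$ almost everywhere, so $B^\top B\asymp\sqrt{1+\tau}\,I$. By balance, the singular values of each earlier layer are those of $P$ to the power $1/(L-1)$. Consequently $\bar w$ stays in a compact subset of $\mathcal M$, and the flow exists for all time.

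### B.2 A closed equation for the output layer

Return to the scaled weights and put $h=BB^\top$. This matrix determines a balanced point up to orthogonal changes of the hidden coordinates. Indeed, successive polar decompositions bring the point to the form
$$B=h^{1/2},\qquad w_2=\dots=w_{L-1}=O,\qquad w_1=O^{2-L}P,$$
where $P=h^{-1/2}A_\parallel$ and $O=(PP^\top)^{1/(2L-2)}$. This representative is smooth in $h$, and $f$ is equivariant under those changes of coordinates. At balanced points, therefore,
$$dh(w)f(w,\rho)=\varphi(h,\rho),$$
with $\varphi$ smooth for $h\succ0$ and $\rho\in[0,1]$.

At $\rho=0$, the constraint $\Omega_{L-1}=0$ gives $(\Psi\xi)_L=\binom{0}{ZB}$. The $B$ component of (A.11) is then $-Z^\top\sigma_ZB$, and the corresponding increment of $h$ is $-Z^\top\sigma_Zh-h\sigma_Z^\top Z$.

For $q<j\le p$, put
$$D_j=\operatorname{diag}(\omega_i-\omega_j)_{i\le q},\qquad K_j=\omega_j\operatorname{diag}(\omega_i)_{i\le q}.$$
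These matrices are positive definite, and $\sum_jK_j=K$. On row $j$ of $Z$, written as a column, $\mathcal D$ acts as $h^{-1}D_j$. The noise in that row is $y_jh^{-1}y_\parallel$, with covariance $h^{-1}K_jh^{-1}$. The last part of Lemma A.2 gives
$$\varphi(h,0)=\psi(h)-\frac h2,\qquad\psi(h)=\sum_j(V_jD_j+D_jV_j),\qquad D_jV_jh+hV_jD_j=K_j.\tag{B.1}$$

**Lemma B.1.** *For every $h\succ0$,*
$$\operatorname{tr}(h\psi(h))=\operatorname{tr}K,\qquad\psi(h)_{ii}\ge K_{ii}/h_{ii}.$$
*For diagonal $h$, $\psi(h)=Kh^{-1}$, and the derivative $d\psi(h)$ multiplies each matrix entry by a negative number.*

*Proof.* The trace identity follows by taking traces in the last equation of (B.1). Now fix $j$, drop it from $D_j$ and $V_j$, and write $D=\operatorname{diag}(d_i)$. The solution of that equation is
$$V=\int_0^\infty E(t)K_jE(t)\,dt,\qquad E(t)=e^{-th^{-1}D}h^{-1}=D^{-1/2}e^{-tF^{-1}}F^{-1}D^{-1/2},$$
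where $F=D^{-1/2}hD^{-1/2}$. Let $\lambda_a$ be the eigenvalues of $F$, and let $\pi_a$ be the squared $i$th coordinates of an orthonormal eigenbasis. Then
$$E(t)_{ii}=\frac1{d_i}\sum_a\frac{\pi_a}{\lambda_a}e^{-t/\lambda_a},\qquad\sum_a\pi_a=1,\qquad\sum_a\pi_a\lambda_a=\frac{h_{ii}}{d_i}.$$
Since $K_j$ is diagonal and $E(t)$ is symmetric, Jensen's inequality gives
$$V_{ii}\ge(K_j)_{ii}\int_0^\infty E(t)_{ii}^2\,dt=\frac{(K_j)_{ii}}{d_i^2}\sum_{a,a'}\frac{\pi_a\pi_{a'}}{\lambda_a+\lambda_{a'}}\ge\frac{(K_j)_{ii}}{2d_ih_{ii}}.$$
Multiplying by $2d_i$ and summing over $j$ proves the inequality.

For diagonal $h$, $V=\frac12K_jD^{-1}h^{-1}$. Its derivative $V'$ in a symmetric direction $X$ satisfies
$$(d_ih_{kk}+d_kh_{ii})V'_{ik}=-(d_iV_{ii}+d_kV_{kk})X_{ik}.$$
Multiplying $V'_{ik}$ by $d_i+d_k$ and summing over $j$ proves the last claim. ∎

### B.3 Convergence

By B.1, the matrix $\bar h$ of the flow stays in a compact set of positive definite matrices. Lemma B.1 gives
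$$\frac d{ds}\operatorname{tr}\bar h^2=2\operatorname{tr}K-\operatorname{tr}\bar h^2+O(\rho),\qquad\frac d{ds}(\bar h_{ii})^2\ge2K_{ii}-(\bar h_{ii})^2-O(\rho).$$
Hence $\sum_{i,k}(\bar h_{ik})^2\to2\operatorname{tr}K$, while $\liminf(\bar h_{ii})^2\ge2K_{ii}$ for each $i$. The diagonal entries exhaust the sum, so $\bar h\to h_*:=(2K)^{1/2}$.

We have $\varphi(h_*,0)=0$. By the last claim of Lemma B.1 and continuity, there is $\mu>1/2$ such that
$$\langle h-h',\varphi(h,\rho)-\varphi(h',\rho)\rangle\le-\mu\|h-h'\|^2\tag{B.2}$$
for $h,h'$ near $h_*$ and small $\rho$. For large $s$, this yields $\frac d{ds}\|\bar h-h_*\|\le-\mu\|\bar h-h_*\|+C\rho$. Both $\mu$ and the decay rate $L/(2L-2)$ of $\rho$ exceed $1/2$, so $\bar h-h_*=O(e^{-s/2})$.

Multiplying by $\sqrt{1+\tau}$ gives the first formula of Proposition 2. The second follows because the singular values of $\bar w_\ell$, for $\ell<L$, are those of $\bar h^{-1/2}A_\parallel$ to the power $1/(L-1)$. ∎

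## C THE IDLE WEIGHTS STAY SMALL

**Lemma C.1.** *There is $C_1$ such that, with high probability, for all $n\le\vartheta\wedge n_*$,*
$$\|W^{\rm idle}\|\le\eta^{-C_1}\alpha\quad(L\ge3),\qquad\|W^{\rm idle}\|\le\eta^{-C_1}e^{C_1T/\eta}\alpha\quad(L=2).$$

*Proof.* We control a quadratic form $\mathcal V\asymp\|W^{\rm idle}\|^2$. By (A.2), with $k_0$ large, the higher-order terms omitted from (A.1) change $\mathcal V$ by at most $\gamma^2\mathcal V$ per step. We can therefore use the linear updates given by (A.1).

The weights from the core to an idle output are multiplied by $I-\eta(P_{L-1}x)(P_{L-1}x)^\top$. This matrix has operator norm at most one, since $\eta\|P_{L-1}x\|^2=\tilde O(\gamma)$. An idle neuron in hidden layer $\ell$ obeys
$$r'=r-G^\top a,\qquad a'=a-Gr,\qquad G=\eta S_{\ell+1}^\top e(P_{\ell-1}x)^\top,$$
where primes denote the next step.

If $L=2$ or $n<n_0$, then $\mathbb E\|G\|^2=O(\eta^2)$, so $\mathcal V=\|W^{\rm idle}\|^2$ satisfies $\mathbb E\Delta\mathcal V\le C\eta\mathcal V$. The maximal inequality for nonnegative supermartingales proves the lemma for $L=2$. For $L\ge3$, it bounds the growth up to step $n_0$ by a power of $1/\eta$. From now on let $L\ge3$ and $n\ge n_0$.

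**An approximate antiderivative of $G$.** The formulas for the core gradients give $G=\kappa\,\mathcal T(w)\delta$, where

- for $\ell\le L-2$: $\ \kappa=1$ and $\mathcal T(w)\delta=-w_{\ell+1}^{-\top}\delta_\ell$;
- for $\ell=L-1$: $\ \kappa=\rho^{-1/2}$ and $\mathcal T(w)\delta=-\delta_Lw_{L-1}^{-\top}$.

Put $\chi=\kappa\gamma$, and note that $\kappa\sqrt\gamma\le\sqrt\varepsilon$. With $t$ and $N'$ as in (A.10),
$$\mathcal T(w)\delta-\Delta(\mathcal T(\tilde w)N)\simeq(\mathcal T(w)-\mathcal T(\tilde w))\delta+\mathcal T(\tilde w)t-(\mathcal T(\tilde w+t)-\mathcal T(\tilde w))N'.$$
The last term is negligible. Indeed, up to $\tilde O(\gamma^{5/2})$, $t$ is the image of $\delta$ under a state-dependent linear map of norm $O(\|N\|)$, and $N'=N+\tilde O(\gamma)$. By (A.4) and (A.11), the other two terms are bilinear in $(\xi,\sigma)$ up to negligible terms.

Applying Lemma A.2 entrywise, we obtain a matrix $J=-\kappa\mathcal T(\tilde w)N+O(\kappa\|\xi\|^2)$, determined by the current state, such that $R=G+\Delta J$ satisfies
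$$\|R\|=\tilde O(\chi\sqrt\gamma),\qquad\|\mathbb ER\|\le C\chi\gamma.\tag{C.1}$$

**Weighted bounds.** For $\ell=L-1$, set
$$\|X\|_*=\|X_\perp\|+\kappa\|X_\parallel\|,\qquad m=\|r\|+\|a_\perp\|+\|a_\parallel\|/\kappa.$$
For $\ell\le L-2$, set $\|X\|_*=\|X\|$ and $m=\|r\|+\|a\|$. In both cases $\|Xr\|$ and $\|X^\top a\|$ are at most $\|X\|_*m$. We claim that
$$\|J\|_*=\tilde O(\kappa\sqrt\gamma),\quad\|G\|_*=\tilde O(\chi),\quad\|\mathbb EG\|_*=\tilde O(\gamma\sqrt\varepsilon),\quad\|R\|_*=\tilde O(\chi\sqrt\varepsilon).\tag{C.2}$$
The bound on $R$ follows from (C.1). The others follow directly from (A.7), except on the $\parallel$ rows for $\ell=L-1$. There the constraint $\Omega_{L-1}=0$ gives
$$(N_L)_\parallel=O(\rho\|\xi\|),\qquad(\delta_L)_\parallel=-Z^\top(\delta_L)_\perp+\rho B^{-\top}\delta_{L-1}w_{L-1}^\top.$$
Together with (A.7), $\kappa^2\rho=1$ and $\kappa^2\gamma=\varepsilon$, these give the remaining bounds.

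**A Lyapunov function.** Put $\hat r=r-J^\top a$ and
$$v=\|a\|^2-\|r\|^2+2\|\hat r\|^2+2\|Jr\|^2=(1+o(1))(\|a\|^2+\|r\|^2).$$
The updates give the exact identities
$$\Delta(\|a\|^2-\|r\|^2)=\|Gr\|^2-\|G^\top a\|^2,$$
$$\Delta\hat r=-R^\top a+J'^\top Gr,\qquad\Delta(Jr)=(R-G)r-J'G^\top a,$$
where $J'=J+R-G$.

Write $\mathcal E$ for any term of size $\tilde O(\sqrt\varepsilon)\chi^2m^2$. By (C.1) and (C.2), each of
$$\|J\|_*^2\|\mathbb EG\|_*,\qquad\|J\|_*\|G\|_*^2,\qquad\|R\|_*\|G\|_*,\qquad\|J\|_*\|\mathbb ER\|$$
is $\tilde O(\sqrt\varepsilon)\chi^2$. Also, $\Delta\hat r$ and $\Delta(Jr)+Gr$ are $\tilde O(\chi\sqrt\varepsilon)m$, and
$$J'\hat r=Jr-JJ^\top a-Gr+\tilde O(\chi\sqrt\varepsilon)m.$$
Expanding the squares gives
$$\mathbb E\Delta\|\hat r\|^2=-2a^\top(\mathbb ER)\hat r+2(Jr)^\top(\mathbb EG)r-2\,\mathbb E\|Gr\|^2+\mathcal E,$$
$$\mathbb E\Delta\|Jr\|^2=-2(Jr)^\top(\mathbb EG)r+\mathbb E\|Gr\|^2+\mathcal E.$$
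The terms with $\mathbb EG$ cancel. Using (C.1) and $\|\hat r\|\le2m$,
$$\mathbb E\Delta v\le-\mathbb E\|Gr\|^2-\mathbb E\|G^\top a\|^2+C\chi\gamma\|a\|m+\mathcal E.\tag{C.3}$$

If $\kappa=1$, the right side is at most $C\gamma^2v$. It remains to treat $\ell=L-1$ in Case II. There,
$$G=-\chi\binom{0}{y_\perp}y_\parallel^\top B^{-\top}w_{L-1}^{-\top}+\tilde O(\chi\sqrt\gamma),$$
and the remainder is $\tilde O(\chi\sqrt\varepsilon)$ in the norm $\|\cdot\|_*$. The vectors $y_\perp$ and $y_\parallel$ are independent and have nonsingular covariances. Therefore
$$\mathbb E\|Gr\|^2+\mathbb E\|G^\top a\|^2\ge c\chi^2(\|r\|^2+\|a_\perp\|^2)-\mathcal E\ge c'\chi^2m^2-C\gamma^2\|a\|^2.$$
By Young's inequality, this absorbs the last two terms of (C.3) at a cost of $C\gamma^2\|a\|^2$. So again $\mathbb E\Delta v\le C\gamma^2v$.

Let $\mathcal V$ be the sum of $v$ over the idle hidden neurons, plus the squared norm of the remaining idle weights. Then the stopped process $\mathcal V_n\prod_{n_0\le k<n}(1+C\gamma_k^2)^{-1}$ is a nonnegative supermartingale. Since $\sum\gamma_k^2=O(\log(1/\eta))$, the maximal inequality completes the proof. ∎

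## D PROOFS OF THEOREMS 1 AND 3

For $n\le n_0$, the core estimates in both theorems follow from (A.6), because the flow moves by $\tilde O(\eta)$ during these steps. Let $n_0\le n\le\vartheta\wedge n_*$.

**Comparison in Case I.** Apply (A.12) to the coordinates of $\tilde w$, sum using (A.9), and subtract the increments of the flow. Since $f$ is Lipschitz on bounded subsets of $\mathcal M$,
$$\|\tilde w_n-\bar w_n\|\le Cd+\tilde O(\sqrt\eta)+C\eta^2\sum_{n_0\le k<n}\|\tilde w_k-\bar w_k\|.$$
Gronwall's inequality and $\|N\|=\tilde O(\sqrt\eta)$ give $\|w_n-\bar w_n\|\le Cd+\tilde O(\sqrt\eta)$.

**Balance in Case II.** For $\ell\le L-2$, the constraint $\Omega_\ell(w)\delta=0$ shows that one step changes the unscaled core imbalance by
$$b^2(\delta_\ell\delta_\ell^\top-\delta_{\ell+1}^\top\delta_{\ell+1}).$$
This is $\tilde O(\eta^2)$ before $n_0$. Afterwards, by (A.3) and (A.7), it is $\tilde O(b^2\varepsilon\gamma^2)=\tilde O(\eta\gamma^2)$. The unscaled imbalance thus stays $\tilde O(\eta)$. Hence $C_\ell(w)=\tilde O(\varepsilon)$ and $C_\ell(\tilde w)=\tilde O(\sqrt\varepsilon)$.

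The map $(C_1,\dots,C_{L-2})$ is a submersion on $\mathcal M$. Indeed, for symmetric $X_\ell$ not all zero, the gradient of $\frac12\sum_\ell\operatorname{tr}(X_\ell C_\ell)$ is the nonzero tangent vector associated with $X$ in A.2. By compactness, $\tilde w$ is within $\tilde O(\sqrt\varepsilon)$ of a balanced point.

**Comparison in Case II.** Let $h_n$ be the matrix $BB^\top$ at $\tilde w_n$, plus its corrector from (A.12). By the preceding paragraph and B.2,
$$\Delta(h-\bar h)=\gamma^2\big(\varphi(h,\rho)-\varphi(\bar h,\rho)\big)+X,$$
with $X$ negligible. Put $\mathsf e_n=h_n-\bar h_n-\sum_{n_0\le k<n}X_k$. By (A.9), as long as $\|\mathsf e\|$ is below a small constant,
$$\mathsf e_{n+1}=\mathsf e_n+\gamma_n^2\big(\varphi(\bar h_n+\mathsf e_n,\rho_n)-\varphi(\bar h_n,\rho_n)\big)+\tilde O(\gamma_n^2\sqrt{\varepsilon_n}).$$

Since $\bar h\to h_*$, there is a slow time $\tau_1$, independent of $\eta$, after which (B.2) applies. Before $\tau_1$, errors are amplified by at most a constant factor. After $\tau_1$, since $\mu>1/2$,
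$$\|\mathsf e_{n+1}\|\le(1+\gamma_n^2)^{-1/2}\|\mathsf e_n\|+\tilde O(\gamma_n^2\sqrt{\varepsilon_n}).$$
Using $\prod_{k<n}(1+\gamma_k^2)=1+\tau_n$ and (A.6), we obtain
$$\|\mathsf e_n\|\le Cd(1+\tau_n)^{-1/2}+\tilde O(\sqrt{\varepsilon_n}).$$
By induction, this also keeps $\|\mathsf e\|$ below the required constant. By (A.9), the same bound holds for $\|h_n-\bar h_n\|$.

The point $w$ is within $\tilde O(\sqrt\varepsilon)$ of a balanced point. The layer singular values of that point are Lipschitz functions of its matrix $h$, and they are bounded away from zero. Also $\|M-A_q\|\le C\|\xi\|$. This proves the bound on $\mathrm{Err}_n$ for the core.

**Removing the stopping time.** We have used a bounded number of high-probability events, so for small $\eta$ they all hold with probability at least $1-\eta$. On their intersection, every condition in (A.2) holds at step $\vartheta\wedge n_*$:

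- The comparisons above bound the singular values, and give $\|w\|<R_0$.
- The bound (A.5) gives $\operatorname{dist}(w,\mathcal M)<c_0$.
- The inequality $\varepsilon\|U\|<\gamma$ follows from (A.5) before $n_0$, and from (A.7) afterwards.
- Lemma C.1 and (3), with $C$ large, give $\|W^{\rm idle}\|<\eta^{k_0}$.

Therefore $\vartheta>n_*$. The learned singular values are at least $cb\ge c\sqrt\eta$, and the weights are bounded by a fixed power of $1/\eta$. For large $k_0$, including the idle weights thus changes the errors in both theorems by $O(\eta)$. ∎

## E PROOF OF PROPOSITION 4

Idle weights that start at zero stay at zero. We use the scaled variables of Case II, without truncation or stopping. Consider the steps with $\varepsilon\in[\varepsilon_*,2\varepsilon_*]$, where $\varepsilon_*$ is a large constant. There are of order $\eta^{-2L}$ such steps, all before $C\eta^{-2L}$, and $\gamma\asymp\eta^L$ on them.

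Suppose that $\mathrm{Err}_n\le c$ at such a step. Then $w$ lies in a fixed compact set, and $\|\xi\|\le C_2c$ with $C_2$ independent of $\varepsilon_*$. For $\|x\|\le1$, (A.3) gives $\|\delta\|=O(\varepsilon\|U\|+\gamma)$. Differentiating the definition of $U$ yields
$$(\Delta U)x=-\varepsilon k(x)Ux-\gamma\|A_\perp x\|^2h^{-1}A_\parallel x+O\big((\|\xi\|+\|\delta\|)(\varepsilon\|U\|+\gamma)\big),\tag{E.1}$$
where
$$k(x)=\sum_{\ell<L}\|w_{\ell-1}\cdots w_1x\|^2\,(Bw_{L-1}\cdots w_{\ell+1})(Bw_{L-1}\cdots w_{\ell+1})^\top.$$
The term $\ell=1$ makes $k(x)$ positive definite for $x\ne0$.

**The leading terms cannot cancel.** Suppose that the polynomial
$$x\mapsto k(x)\hat Ux+t\|A_\perp x\|^2h^{-1}A_\parallel x$$
vanishes identically, for a matrix $\hat U$ and a scalar $t$. Since $\operatorname{rank}A_\perp=\operatorname{rank}A-q$, there is a nonzero $x_0\in\ker A_\perp$. Multiplying by $k(x)^{-1}$ and differentiating at $x_0$ gives $\hat U=0$. Then $t=0$ as well.

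By compactness, the maximum norm of this polynomial on the unit ball is at least $2c_1(\|\hat U\|+|t|)$ for some $c_1>0$. Its Lipschitz constant there is $O(\|\hat U\|+|t|)$. So, with Gaussian probability at least some $p_1\in(0,1)$, we have $\|x\|\le1$ and the norm is at least $c_1(\|\hat U\|+|t|)$. The constants $c_1$ and $p_1$ do not depend on $\varepsilon_*$.

**Growth of the residual.** Take $\hat U=\varepsilon U$ and $t=\gamma$. Choose $\varepsilon_*$ large, and then $c$ small compared with $1/\varepsilon_*$. By (E.1), whenever $\mathrm{Err}_n\le c$, with conditional probability at least $p_1$,
$$\|U_{n+1}\|\ge\tfrac{c_1}2\big(\varepsilon_*\|U_n\|+\gamma_n\big).$$
Let $j=\lceil2L\log(1/\eta)/\log(c_1\varepsilon_*/2)\rceil$. After $j$ consecutive such steps, $\|U\|$ would be at least of order $\eta^{-L}$, which contradicts $\mathrm{Err}\le c$. For $\varepsilon_*$ large enough, $p_1^j\ge p_1\eta$.

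Thus, given the past, the error stays at most $c$ throughout a block of $j$ steps with probability at most $1-p_1\eta$. For small $\eta$ there are at least $\eta^{-2}$ disjoint blocks, and $(1-p_1\eta)^{\eta^{-2}}\to0$. ∎
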